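# The Price of Monotone Improvement in Natural Gradient Learning for Expected Fitness Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how fast a Gaussian search algorithm can converge if it must never decrease the expected fitness, whatever the positive fitness function is.

Akimoto, Nagata, Ono and Kobayashi proved such a guarantee, over a range of learning rates, for the fitness-proportional CMA-ES with exact natural gradients. We consider deterministic algorithms with exact observations that keep the guarantee. We measure their error in expected fitness after $T$ iterations on a smooth function with a nondegenerate maximum.

Our first result is that a guarantee over a range of learning rates excludes linear convergence. If an algorithm makes a bounded number of arbitrary linear observations per iteration, its error is at least $\exp(-O(\sqrt T\ln T))$ for infinitely many $T$. Our second result gives the exact rates for algorithms that observe the expected fitness and its gradient at their iterates and commute with point reflection. On an even function, started at the maximizer with a small isotropic variance, the optimal error is $e^{-\pi\sqrt T}$ up to powers of $T$. If each step must be justified by the last $k$ gradients, the optimal error has order $T^{-(2k-1)}$. The original guarantee is the case $k=1$.

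## 1 Introduction

The covariance matrix adaptation evolution strategy (CMA-ES) maximizes a fitness $f$ on $\mathbb R^d$ by adapting a normal distribution. Akimoto et al. [1] identified its rank-$\mu$ update, with fitness-proportional weights, as natural gradient ascent on the expected fitness. They also showed that every normalized learning rate in $[0,1]$ is safe: the exact update does not decrease the expected fitness of any positive $f$. Their proof uses the expectation-maximization (EM) inequality, as in Dayan and Hinton [5].

Later work widened the scope of this guarantee. Akimoto and Ollivier [2] treated exponential families and truncation selection, and Guilmeau et al. [6] gave a divergence condition that reaches beyond exponential families. Kimura and Akimoto [7] recently studied convergence under truncation selection on convex quadratics. In reinforcement learning, monotone improvement is used as a safety requirement [11]. All these arguments justify a step from information at the current distribution.

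The guaranteed fitness-proportional steps are slow. On a Gaussian fitness their error decays like $1/T$. Algebraic rates are also known for the closely related consensus-based iteration [4], and Mei et al. [8] proved a $1/T$ lower bound for the softmax policy gradient. These results concern particular update rules. They leave open whether a better rule, for example one that remembers earlier iterations as evolution paths do, could keep the guarantee and converge linearly.

Our first result shows that no deterministic rule with boundedly many linear observations per iteration can do so, if the guarantee covers a whole arc from each iterate to the next, as it does in [1]. The mean and covariance may move arbitrarily. The observations may include higher derivatives and line-search trials.

Our second result determines what memory can buy. Consider algorithms that observe gradients at their iterates and whose mean stays at the maximizer, which symmetry forces on even functions. We prove lower bounds of $T^{-(2k-1)}$ for memory $k$ and $T^{-O(1)}e^{-\pi\sqrt T}$ for unlimited memory. Here only the iterates have to improve. We then construct algorithms that attain both rates locally, without assuming that $f$ is even.

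Several of our tools are classical. Indistinguishable objectives are the basis of oracle lower bounds [9], and the dimension count in Section 4.1 is a width argument [12]. Blaschke products are standard in Müntz approximation [3]. Exponentially clustered nodes and root-exponential errors go back to Newman's rational approximation of $|x|$ [10], for which the sharp order is also $e^{-\pi\sqrt n}$ (see [13]).

Section 2 recalls the guarantee, and Section 3 defines the classes of algorithms. Section 4 proves the lower bounds and Section 5 the upper bounds. Section 6 is a summary.

## 2 The CMA-ES and Its Improvement Guarantee

Let $p_\theta$ be the normal density with parameter $\theta=(\mathbf m,\mathbf C)$, $\mathbf C\succ0$, and let $\mathbb E_\theta$ be its expectation. Let $\mathcal F$ be the class of positive, bounded, smooth functions on $\mathbb R^d$. The expected fitness of $f\in\mathcal F$ is $J_f(\theta)=\mathbb E_\theta f$, and we write $J=J_f$. The exact update of [1] is

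$$
\mathbf m'=\mathbf m+\eta_m\frac{\mathbb E_\theta[f(x)(x-\mathbf m)]}{J(\theta)},\qquad
\mathbf C'=\mathbf C+\eta_C\frac{\mathbb E_\theta[f(x)((x-\mathbf m)(x-\mathbf m)^{\mathrm T}-\mathbf C)]}{J(\theta)}. \tag{1}
$$

The numerators are the two blocks of the natural gradient of $J$. By [1, Theorem 5.1] and the EM inequality, $J(\theta')\ge J(\theta)$ for all $\eta_m,\eta_C\in[0,1]$.

For example, take $f(x)=e^{-|x|^2/2}$, $\theta^0=(0,\mathbf I)$ and $\eta_C=1$. Then $\mathbf C^T=\mathbf I/(T+1)$, so $1-J(\theta^T)\sim d/(2T)$.

## 3 Monotone Algorithms

**Observations.** An *observation* is a real linear functional of the fitness. The *gradient data* at $\theta$ are $J(\theta)$ and its natural gradient. By (1), they are equivalent to the numbers $\mathbb E_\theta[fq]$ for all polynomials $q$ of degree at most two.

An algorithm chooses its observations and its iterates $\theta^1,\theta^2,\dots$ deterministically from $\theta^0$ and the earlier answers. It is a *gradient algorithm* if it observes only the gradient data at its iterates.

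**Monotonicity.** An algorithm is *monotone* if $J_g(\theta^{t+1})\ge J_g(\theta^t)$ for all $t$ whenever it is run on some $g\in\mathcal F$. It is *monotone along arcs* if it also supplies a continuous arc from $\theta^t$ to $\theta^{t+1}$ on which $J_g\ge J_g(\theta^t)$. The update (1) is monotone along arcs: multiply both learning rates by a factor running from $0$ to $1$.

**Memory.** Let $k\in\{1,2,\dots,\infty\}$. A sequence $(\theta^t)$ is *$k$-certified* for $f$ if, for each $t$, the inequality $J_g(\theta^{t+1})\ge J_g(\theta^t)$ holds for every $g\in\mathcal F$ that has the same gradient data as $f$ at the last $\min(k,t+1)$ of the points $\theta^0,\dots,\theta^t$.

Equal answers produce equal runs, so every monotone gradient algorithm produces $\infty$-certified sequences. The update (1) produces $1$-certified sequences.

**Peaks.** We measure speed on benign functions. A *peak* is an $f\in\mathcal F$ with bounded derivatives up to order three such that, for some $\beta,\beta'>0$,

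$$
e^{-\beta|x|^2/2}\le f(x)\le1-\beta'\min(|x|^2,1).
$$

Placing the maximum at $0$ with value $1$ is only a normalization. The *error* is $\varepsilon(\theta)=1-J(\theta)$, and $\varepsilon_t=\varepsilon(\theta^t)$. The positive constants $c,K$ may change from line to line and may depend on $f$ and $d$.

For normal vectors, $\mathbb E|x|^4\le3(\mathbb E|x|^2)^2$. The Paley–Zygmund inequality therefore gives $\varepsilon(\theta)\asymp\min(|\mathbf m|^2+\operatorname{tr}\mathbf C,1)$.

We will perturb $f$ by multiples of $e^{-\beta|x|^2/2}$, so we write

$$
e^{-\beta|x|^2/2}p_\theta=\omega(\theta)p_{\hat\theta},\qquad
\hat{\mathbf m}=(\mathbf I+\beta\mathbf C)^{-1}\mathbf m,\qquad
\hat{\mathbf C}=(\mathbf C^{-1}+\beta\mathbf I)^{-1}.
$$

Put $S(\theta)=|\hat{\mathbf m}|^2+\operatorname{tr}\hat{\mathbf C}$. Then

$$
\omega(\theta)\to1\quad\text{and}\quad S(\theta)\asymp\varepsilon(\theta)\qquad\text{as }\varepsilon(\theta)\to0. \tag{2}
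$$

When $\mathbf m=0$, the relation $S(\theta)\asymp\varepsilon(\theta)$ holds for all $\mathbf C$.

## 4 Limits on the Speed of Monotone Algorithms

This section proves two lower bounds. The first allows arbitrary observations. The second is restricted to gradient data and is sharp.

### 4.1 Arbitrary Linear Observations

The following theorem bounds the number of observations needed to guarantee a path that squares the error.

**Theorem 4.1.** *Let $f$ be a peak and let $N\ge N_0(f)$. Let $\Gamma$ be a continuous path from a point $\theta$ of error $\varepsilon$ to a point of error at most $\varepsilon^2$. Suppose there are $N$ observations such that $J_g\ge J_g(\theta)$ on $\Gamma$ for every $g\in\mathcal F$ that agrees with $f$ on them. Then*
$$\varepsilon\ge N^{-23d\sqrt N}.$$

The proof finds about $4N$ distributions on $\Gamma$ that are quantitatively linearly independent. We have little control over their means. We therefore use a determinant that is a polynomial in a frequency $\xi$ and whose leading coefficient does not involve the means.

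*Proof.* Put $n=\lceil2\sqrt N\rceil$ and $L=N^5$. Assume $\varepsilon<N^{-11dn}$. It suffices to derive a contradiction for large $N$. Taking $g=f$ shows that the error is at most $\varepsilon$ on $\Gamma$, so (2) applies there.

Let $X$ be the space of bounded smooth $\varphi:\mathbb R^d\to\mathbb C$ for which $h=e^{-\beta|x|^2/2}\varphi$ is annihilated by the $N$ observations and by $\mathbb E_\theta$. Its codimension is at most $N+1$. If $\varphi\in X$ is real and $\|\varphi\|_\infty\le1/2$, the hypothesis applies to both $f+h$ and $f-h$. This gives $|\mathbb E_{\theta'}h|\le J(\theta')-J(\theta)\le\varepsilon$ for $\theta'\in\Gamma$. Splitting into real and imaginary parts and using $\omega\ge1/2$, we obtain

$$
|\mathbb E_{\hat\theta'}\varphi|\le8\varepsilon\|\varphi\|_\infty\qquad(\varphi\in X,\ \theta'\in\Gamma). \tag{3}
$$

*Choice of distributions.* For $1\le p\le dn$ put $\ell_p=\sqrt\varepsilon\,L^{-p}$ and $\sigma_p=\ell_pN^{-4}$. By (2), $S$ starts above $4\ell_p^2$ and ends below $\sigma_p^2$. Let $\Gamma_p$ be the part of $\Gamma$ from the last point where $S=4\ell_p^2$ onward. On it, $|\hat{\mathbf m}|\le2\ell_p\le L\sigma_p$.

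We claim that $\operatorname{tr}\hat{\mathbf C}\ge\ell_p^2N^{-6}$ somewhere on $\Gamma_p$. Otherwise, by continuity, $\Gamma_p$ contains points with $|\hat{\mathbf m}|=j\ell_p/N$ for $j=1,\dots,N+2$. Take smooth functions with values in $[0,1]$ and disjoint supports, the $j$th equal to $1$ within distance $\ell_p/(3N)$ of the $j$th mean. Some linear combination $\varphi$ of them lies in $X$ and has largest coefficient of modulus $1$. At the corresponding point, Chebyshev's inequality gives $|\mathbb E_{\hat\theta'}\varphi|\ge1-18N^{-4}$. This contradicts (3).

Hence some diagonal entry of $\hat{\mathbf C}$ exceeds $2\sigma_p^2$ on $\Gamma_p$ and later falls below $\sigma_p^2$. The same coordinate, say $x_1$, works for at least $n$ values of $p$. We keep $n$ such values. For each of them we choose $n$ points of $\Gamma_p$ at which, under $p_{\hat\theta'}$, the variable $x_1/\sigma_p$ has law

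$$
\mathcal N(\mu_j,v_j),\qquad v_j=1+j/n,\quad|\mu_j|\le L,\quad j=1,\dots,n.
$$

*Choice of test functions.* For each retained $p$ and $0\le q<n$, consider $H_q(x_1/\sigma_p)$, where

$$
H_q(y)=(y/L)^q\exp\!\big(i\xi y-y^2/(2L^2)\big).
$$

The frequency $\xi=\xi_p\in[1,2]$ is chosen below. We have $\|H_q\|_\infty\le N^n$.

Let $\mathbf G$ be the $M\times M$ matrix, $M=n^2$, of the expectations of these functions under the chosen distributions. For $Y\sim\mathcal N(\mu,v)$, completing the square gives

$$
\mathbb EH_q(Y)=w\,e^{i\xi\mu'-\xi^2v'/2}L^{-q}\,\mathbb E\big(\mu'+i\xi v'+\sqrt{v'}\,z\big)^q, \tag{4}
$$

where $z$ is standard normal and

$$
(\mu',v')=\frac{(\mu,v)}{1+v/L^2},\qquad w=(1+v/L^2)^{-1/2}e^{-\mu^2/(2(L^2+v))}.
$$

*Lower bound on the determinant.* In a diagonal block of $\mathbf G$ we have $w_j\ge1/2$, $v_j'\le2$, and $|v_j'-v_l'|\ge1/(2n)$ for $j\ne l$. The last expectation in (4) is a polynomial in $\xi$ with leading term $(iv'\xi)^q$. Thus

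$$
\det\Big[\mathbb E\big(\mu_j'+i\xi v_j'+\sqrt{v_j'}\,z\big)^q\Big]_{j,q}
$$

is a polynomial in $\xi$ of degree $\nu=n(n-1)/2$. Its leading coefficient is a Vandermonde determinant of modulus $\prod_{j<l}|v_j'-v_l'|\ge(2n)^{-\nu}$.

By Chebyshev's theorem, a monic polynomial of degree $\nu$ has modulus at least $4^{-\nu}$ somewhere on $[1,2]$. Choose $\xi_p$ accordingly. The diagonal block then has determinant of modulus at least

$$
(e^{-4}/2)^n(8nL)^{-\nu}\ge N^{-3n^2}.
$$

Now evaluate a test function of level $p$ under a distribution of a smaller level. In (4) we then have $v\ge L^2$ and $|\mu|\le L\sqrt v$, so $L^2/2\le v'\le L^2$ and $|\mu'|\le L^2/2$. The entry has modulus at most

$$
e^{-L^2/4}\,\mathbb E(3L+|z|)^q\le e^{-N^9}.
$$

Replacing these entries by zero makes $\mathbf G$ block triangular and changes its determinant by at most $M!\,N^{nM}e^{-N^9}$. Therefore

$$
|\det\mathbf G|\ge\tfrac12N^{-3nM}.
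$$

*Upper bound on the determinant.* All singular values of $\mathbf G$ are at most $MN^n$. By (3), $\mathbf G$ has norm at most $8\varepsilon MN^n$ on a subspace of dimension at least $M-N-1\ge M/2$. Hence

$$
|\det\mathbf G|\le(MN^n)^M(8\varepsilon)^{M/2}.
$$

The two bounds give $\varepsilon\ge N^{-9n}$ for large $N$, contrary to our assumption. ∎

**Corollary 4.2.** *Suppose an algorithm is monotone along arcs and makes a bounded number of observations per iteration. On every peak and from every initial point, there is a $K$ such that*
$$\varepsilon_T\ge\exp(-K\sqrt T\ln T)$$
*for infinitely many $T$. In particular, the error is not $O(e^{-cT})$ for any $c>0$.*

*Proof.* The sequence $r_t=-\ln\varepsilon_t$ is nondecreasing. Apply Theorem 4.1 to the concatenated arcs from $\theta^t$ to $\theta^T$ and all observations made up to time $T$. For large $T$, it shows that $r_T\ge2r_t$ implies $r_t\le K\sqrt T\ln T$.

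Suppose that $r_T\ge4K\sqrt T\ln T$ for all large $T$, with this same $K$. Fix a large $t$, and let $T$ be the least integer with $4K\sqrt T\ln T\ge2r_t$. Then $r_T\ge2r_t$, and minimality gives $4K\sqrt T\ln T\le3r_t$. Hence $r_t\le3r_t/4$, a contradiction. ∎

### 4.2 Sharp Bounds for Gradient Algorithms

We now require improvement only at the iterates.

**Theorem 4.3.** *Let $f$ be a peak, and let $(\theta^t)$ be $k$-certified for $f$ with $\mathbf m^t=0$ for all $t$. For all $T\ge2$,*

$$
\varepsilon_T\ge c\,T^{-(2k-1)}\quad\text{if }k<\infty,\qquad
\varepsilon_T\ge T^{-K}e^{-\pi\sqrt T}\quad\text{if }k=\infty.
$$

*The constants depend only on $f$, $k$ and $\theta^0$.*

The covariance matrices are unrestricted, and the sequence may be chosen with full knowledge of $f$. The condition on the means holds automatically if $f$ is even, $\mathbf m^0=0$, and the algorithm commutes with $x\mapsto-x$. This includes (1) and the EM update.

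The constant $\pi$ comes from the positive decreasing function

$$
\psi(s)=-2\ln\tanh(s/2)=4\sum_{j\text{ odd}}\frac{e^{-js}}{j},\qquad\int_0^\infty\psi(s)\,ds=\frac{\pi^2}{2}. \tag{5}
$$

We first construct a perturbation that the gradient data cannot see.

**Lemma 4.4.** *Fix $\delta\in(0,1)$. For all variances $v,v_1,\dots,v_n>0$ there is a smooth even $H:\mathbb R\to\mathbb R$ such that $H(y)$ and $y^2H(y)$ have mean zero under each $\mathcal N(0,v_j)$, and*

$$
\mathbb E_{\mathcal N(0,v)}H\ge(1-\delta)\prod_{j}\Big(\frac{v_j-v}{v_j+v}\Big)^2,\qquad
\|H\|_\infty\le1+K_\delta\sqrt n\,\min(1,\alpha)^{1/4},
$$

*where $\alpha=\sum_jv/v_j$.*

*Proof.* Rescale so that $v=1/2$, and put $a_j=v/v_j$. Let $H(y)=|y|w(y^2)$, and let $W$ be the Laplace transform of $w$. Under $\mathcal N(0,1/(2a))$, the means of $H$ and $y^2H$ are $\sqrt{a/\pi}\,W(a)$ and $-\sqrt{a/\pi}\,W'(a)$.

Choose $w_0\in C_c^\infty(0,\infty)$ so that the corresponding $H_0$ takes values in $[0,1]$ and has mean at least $1-\delta$ under $\mathcal N(0,1/2)$. Set

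$$
W=B^2W_0,\qquad B(a)=\prod_j\frac{a-a_j}{a+a_j}.
$$

Each factor of $B$ acts as the identity minus convolution with $2a_je^{-a_ju}\mathbf 1_{u>0}$. So $w$ is smooth, vanishes near $0$ and decays exponentially. All claims about means follow.

On the imaginary axis, each factor of $B$ has modulus one and total variation $2\pi$. Also

$$
|B(i\tau)^2-1|\le\min(2,4\alpha/|\tau|)\le\sqrt{8\alpha/|\tau|}.
$$

Since $W_0(i\tau)$ is a Schwartz function, Fourier inversion applied to $W-W_0$ and to its derivative gives

$$
|w(u)-w_0(u)|\le K_\delta\min(1,\alpha)^{1/2},\qquad u|w(u)-w_0(u)|\le K_\delta n.
$$

The product of the two left sides at $u=y^2$ is $|H(y)-H_0(y)|^2$. This proves the bound on $\|H\|_\infty$. ∎

*Proof of Theorem 4.3.* Put $\delta=J(\theta^0)/10$. For a unit vector $\mathbf u$ write $v_j=\mathbf u^{\mathrm T}\hat{\mathbf C}^j\mathbf u$, so that $v_j\le K\varepsilon_j$. Given any $n$ indices, we can choose $\mathbf u$ so that

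$$
v_j\ge c\,n^{-2}\varepsilon_j\quad\text{for all of them}. \tag{6}
$$

Indeed, by a union bound, a random $\mathbf u$ has with positive probability an inner product of modulus at least $c/n$ with a leading unit eigenvector of each of the $n$ matrices.

Consider step $t$, and let $j$ range over the last $n=\min(k,t+1)$ indices up to $t$. Apply Lemma 4.4 with $v=v_{t+1}$, and put $h(x)=e^{-\beta|x|^2/2}H(\mathbf u^{\mathrm T}x)$. Under a normal law, the conditional expectation of a quadratic polynomial given $\mathbf u^{\mathrm T}x$ is quadratic in $\mathbf u^{\mathrm T}x$. Since $H$ is even, $h$ therefore has zero gradient data at each $\theta^j$.

Apply the certificate to $g=f-h/(K\sqrt n)$, which is positive for large $K$. By (2), whenever $\varepsilon_{t+1}$ is below a small constant, we obtain for every $\mathbf u$

$$
\prod_j\Big(\frac{v_j-v_{t+1}}{v_j+v_{t+1}}\Big)^2\le K\sqrt n\,(\varepsilon_t-\varepsilon_{t+1}). \tag{7}
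$$

*No long jumps.* We claim that

$$
\varepsilon_{t+1}\ge c\,n^{-5}\varepsilon_t. \tag{8}
$$

Suppose $\varepsilon_{t+1}<\gamma n^{-5}\varepsilon_t$, and choose $\mathbf u$ as in (6). Then $n^2\alpha\le K\gamma$. For small $\gamma$ this gives $\|H\|_\infty\le1+\delta$ and $\omega(\theta^{t+1})\ge1-\delta$. The product in Lemma 4.4 is then at least $1-4\alpha\ge1-\delta$. Thus $g=f-h/(1+2\delta)$ lies in $\mathcal F$, and

$$
J_g(\theta^{t+1})\le1-\frac{(1-\delta)^3}{1+2\delta}\le5\delta<J(\theta^0)\le J_g(\theta^t).
$$

This contradicts the certificate and proves (8).

*Finite memory.* Suppose $\varepsilon_t$ is below a small constant. By (8), the errors $\varepsilon_j$ in the window are small too. Since $\partial J/\partial\mathbf C=\frac12\mathbb E_\theta\nabla^2f$ is bounded, the error is a Lipschitz function of $\hat{\mathbf C}$ near zero. Hence

$$
\|\hat{\mathbf C}^j-\hat{\mathbf C}^{t+1}\|\ge c(\varepsilon_j-\varepsilon_{t+1}).
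$$

A product of nonzero quadratic forms is nonzero. By compactness, for at most $k$ symmetric matrices $\mathbf D_j$ there is therefore a unit vector with $\prod_j|\mathbf u^{\mathrm T}\mathbf D_j\mathbf u|\ge c\prod_j\|\mathbf D_j\|$. Use this vector for $\mathbf D_j=\hat{\mathbf C}^j-\hat{\mathbf C}^{t+1}$.

With $\rho=1-\varepsilon_{t+1}/\varepsilon_t$, the left side of (7) is at least $c\prod_j(1-\varepsilon_{t+1}/\varepsilon_j)^2\ge c\rho^{2k}$. It follows that

$$
\rho\le K\varepsilon_t^{1/(2k-1)}.
$$

So once the error is below a small constant, $\varepsilon_t^{-1/(2k-1)}$ grows by at most $K$ per step. By (8), the first error below that constant is itself bounded below. This proves the first bound.

*Unlimited memory.* Choose $\mathbf u$ as in (6) for the indices $0,\dots,T$. Put $s_j=-\ln v_j$ and $r_j=-\ln\varepsilon_j$. For $D=K\ln T$ with $K$ large, (6)–(8) give $s_0\le D$, $|s_j-r_j|\le D$ for $j\le T$, and, for $t<T$,

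$$
r_{t+1}-r_t\le D,\qquad\sum_{j\le t}\psi(|s_{t+1}-s_j|)\ge r_t-D.
$$

The last inequality is trivial when $\varepsilon_{t+1}$ is too large for (7) to apply.

For $s\in(3D,s_T)$, let $t+1$ be the first index with $s_{t+1}\ge s$. Since $\psi$ decreases,

$$
\sum_{j<T:\,s_j<s}\psi(s-s_j)\ge\sum_{j\le t}\psi(s_{t+1}-s_j)\ge r_t-D\ge s-3D.
$$

Integrating over $s$ and using (5) gives $\frac12(s_T-3D)_+^2\le T\pi^2/2$. Hence $r_T\le\pi\sqrt T+4D$. ∎

## 5 Acceleration by Memory

This section shows that both bounds of Theorem 4.3 are attained. It follows that the exponent in Corollary 4.2 is optimal up to its logarithmic factor.

### 5.1 Algorithms with the Optimal Rates

**Theorem 5.1.** *There are gradient algorithms, monotone along arcs and commuting with $x\mapsto-x$, with the following properties. Let $f$ be a peak, let $\theta^0=(\mathbf m,\sigma^2\mathbf I)$ with $|\mathbf m|\le\sigma\le\sigma_0$, and let $T\ge2$.*

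1. *One algorithm, independent of $f$, achieves $\varepsilon_T\le T^Ke^{-\pi\sqrt T}$, provided $\sigma_0=\sigma_0(f)$ is small enough.*
2. *For each finite $k$, an algorithm with a step parameter $\gamma>0$ produces $k$-certified sequences. It achieves $\varepsilon_T\le K_{k,\gamma}T^{-(2k-1)}$, provided $\gamma\le\gamma_0(f,k)$ and $\sigma_0=\sigma_0(f,k,\gamma)$ is small enough.*

The algorithms move along straight lines in the natural parameters of the normal family. On such a line, the expected fitness of every positive function is a known factor times the Laplace transform of a positive measure. Earlier gradients restrict how this transform can continue.

*Proof.* We describe a schedule of steps. The algorithm executes a scheduled step only if its arc is safe for every $g\in\mathcal F$ consistent with the permitted gradient data. This test depends on those data alone. If the test fails, or the schedule is undefined, the algorithm stays where it is. It is therefore monotone along arcs on all of $\mathcal F$, and it remains to show that every test succeeds on a peak.

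*Phases.* A phase starts at $(\mathbf m,\sigma^2\mathbf I)$ with $|\mathbf m|\le\sigma$. Put $R=-\ln\sigma^2$, which is large. The gradient data determine $\nabla_{\mathbf m}J$ and $\nabla^2_{\mathbf m}J$, and hence the Newton point

$$
\mathbf y=\mathbf m-(\nabla_{\mathbf m}^2J)^{-1}\nabla_{\mathbf m}J.
$$

Let $\mathbf A=-\nabla^2f(0)\succ0$. We have $\nabla_{\mathbf m}J=-\mathbf A\mathbf m+O(\sigma^2)$ and $\nabla^2_{\mathbf m}J=-\mathbf A+O(\sigma)$, so $\mathbf y=O(\sigma^2)$. Put $\mathbf b=\mathbf m-\mathbf y$, so that $|\mathbf b|^2\le2\sigma^2$. The phase follows the curve

$$
\theta_s=(\mathbf y+\mathbf b/a,\ e^{-s}\mathbf I),\qquad a=e^{s-R},
$$

through nodes $R=s_0<s_1<\cdots$. It ends at the first node with $s\ge3R/2$. All steps will have length less than one.

On this range both $\mathbf y$ and $\mathbf b/a$ are $O(e^{-s/2})$. Write the sample as $\mathbf y+\mathbf b/a+e^{-s/2}z$ with $z$ standard normal, and use $\nabla f(x)=-\mathbf Ax+O(|x|^2)$. This gives $\varepsilon(\theta_s)\le Ke^{-s}$ and

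$$
\frac{d}{ds}J(\theta_s)=\frac{\mathbf y^{\mathrm T}\mathbf A\mathbf b}{a}+\frac{\mathbf b^{\mathrm T}\mathbf A\mathbf b}{a^2}+\frac{\operatorname{tr}\mathbf A}{2}e^{-s}+O(e^{-3s/2})\ge c\,e^{-s}, \tag{9}
$$

because the first term is $O(\sigma e^{-s})$. At the end of the phase, the mean is $O(\sigma^2)$ and the standard deviation has order $\sigma^{3/2}$. The next phase therefore starts under the same hypothesis.

*Two extrapolation bounds.* Expanding the exponent of the normal density gives, for every $g\in\mathcal F$,

$$
J_g(\theta_s)=\kappa(a)Z_g(a),\qquad
\kappa(a)=a^{d/2}e^{-|\mathbf b|^2/(2a\sigma^2)},\qquad
Z_g(a)=\int_0^\infty e^{-au}\,d\nu_g(u).
$$

Here $u=|x-\mathbf y|^2/(2\sigma^2)$, the measure $\nu_g$ is positive, and $Z_g$ is analytic for $\operatorname{Re}a>0$. The gradient data at a node $s_j$ determine $Z_g$ and $Z_g'$ at $a_j=e^{s_j-R}$. We also have $Z_f\le1/\kappa$ on the positive axis, and $\kappa(a)/\kappa(a')\le e^2(a/a')^{d/2}$ for $a\ge a'\ge1/2$.

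Suppose first that $g$ has the same data as $f$ at $n$ nodes in $[s-1/5,s)$. Let $P$ be the common Hermite interpolant of degree at most $2n-1$, and let $a_-$ be the smallest of the $a_j$. For some $\zeta\ge a_-$,

$$
Z_g(a)-P(a)=\frac{Z_g^{(2n)}(\zeta)}{(2n)!}\prod_j(a-a_j)^2\ge0.
$$

The same formula holds for $f$. There we use $(a_-u/2)^{2n}/(2n)!\le e^{a_-u/2}$ to bound the coefficient by $(2/a_-)^{2n}Z_f(a_-/2)$. Since $a\le5a_-/4$, we obtain

$$
J(\theta_s)-J_g(\theta_s)\le K\prod_j\big(\tfrac52(s-s_j)\big)^2, \tag{10}
$$

with $K$ independent of $n$.

Suppose instead that the data agree at a node $s_*\le s-1$ and at $n$ nodes in $(s_*,s)$. On the half-plane $\operatorname{Re}a>a_*$, positivity gives $|Z_g-Z_f|\le2Z_f(a_*)$. The difference has double zeros at the $a_j$, so the Schwarz lemma gives

$$
|Z_g(a)-Z_f(a)|\le2Z_f(a_*)\prod_j\Big(\frac{a-a_j}{a+a_j-2a_*}\Big)^2.
$$

Consequently

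$$
J(\theta_s)-J_g(\theta_s)\le Ke^{d(s-s_*)/2}(1-2e^{s_*-s})^{-2n}\exp\Big(-\sum_j\psi(s-s_j)\Big). \tag{11}
$$

Write $l_i=s_i-s_{i-1}$ and $s=s_{i-1}+\tau$ with $0<\tau\le l_i$. By (9), step $i$ is safe along its whole arc if the right side of (10) or (11) is at most $c\tau e^{-s}$.

*Finite memory.* Give the first $k-1$ steps of each phase length $e^{-2R}$. They are safe by (10) with $n=1$. Afterwards take

$$
l_i=\gamma e^{-s_{i-1}/(2k-1)}.
$$

For large $R$, each of the preceding $k-1$ steps has length at most $2l_i$. With $n=k$, the right side of (10) is thus at most $K_k\gamma^{2k-1}\tau e^{-s}$. The step is safe for small $\gamma$.

Each such step increases $e^{s/(2k-1)}$ by at least $\gamma/(2k-1)$, and there are $O(\ln s)$ phases before position $s$. Hence the position $s$ at time $T$ satisfies $T\le K_{k,\gamma}e^{s/(2k-1)}$. This proves part 2.

*Unlimited memory.* Put $\Lambda=(2d+7)\ln R$ and

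$$
l_i=\begin{cases}
\min\{2^ie^{-2R},\,1/(20R)\}&\text{if }s_{i-1}<R+3\ln R,\\[4pt]
\dfrac{\pi^2}{2(s_{i-1}+\Lambda)}&\text{otherwise.}
\end{cases}
$$

For a step of the first kind, apply (10) to the last $n=\min(i,\lceil2R\rceil)$ nodes. They lie within $1/5$ of $s$, so the right side is at most $K\tau^24^{-n}\le K\tau e^{-2R}$. The step is safe.

For a step of the second kind, let $s_*$ be the last node not exceeding $s-3\ln R$, and put $l=\pi^2/(2(s_*+\Lambda))\asymp1/R$. All steps from $s_*$ onward have length at most $l$. Apply (11) to the last $n=\lceil(\ln R)/l\rceil$ nodes. The $j$th most recent is within $jl$ of $s$, so all of them lie after $s_*$. By (5),

$$
\sum_{j=2}^n\psi(jl)\ge\frac1l\int_{2l}^{\ln R}\psi
\ge\frac{\pi^2}{2l}-4\ln R-K=s_*+\Lambda-4\ln R-K.
$$

Here we used $\int_0^{2l}\psi\le4l\ln(1/l)+O(l)$ and $\int_{\ln R}^\infty\psi=O(1/R)$.

The most recent node contributes the factor $e^{-\psi(\tau)}\le\tau$. Also $(1-2R^{-3})^{-2n}=O(1)$ and $s-s_*\le3\ln R+1$. The right side of (11) is therefore at most

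$$
K\tau R^{3d/2+7}e^{-\Lambda}e^{-s}=K\tau R^{-d/2}e^{-s}.
$$

This step is also safe for large $R$.

A phase has $O(R\ln R)$ steps of the first kind. Each step of the second kind increases $(s+\Lambda)^2$ by at least $\pi^2$. Reaching a node $s$ within the phase thus takes at most $(s^2-R^2)/\pi^2+O(R\ln R)$ steps. The values of $R$ grow geometrically, so the position $s$ at time $T$ satisfies

$$
T\le s^2/\pi^2+Ks\ln s.
$$

Hence $s\ge\pi\sqrt T-K\ln T$. Together with $\varepsilon_T\le Ke^{-s}$, this proves part 1. ∎

### 5.2 Remarks

**The Cost Comes from the Guarantee.** An algorithm could jump directly to the end of each phase. Near a peak this replaces $\sigma$ by $\sigma^{3/2}$ with one gradient, which is superlinear convergence. If it may evaluate the end point first and reject it, it is even monotone at the accepted iterates. A lower bound therefore needs a requirement such as ours: the guarantee covers an arc, or it covers every distribution at which the fitness is observed.

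**Learning Rates in the CMA-ES.** In the setting of Theorem 4.3, no change of learning rates or parameterization improves the order $1/T$ while the guarantee rests on the current gradient data alone. One additional remembered gradient improves it to $T^{-3}$.

**Ranking-Based Weights.** Ranks are not linear observations, and the guarantee of [1] is not a statement about rank weights. Our bounds do not conflict with linear convergence of ranking-based algorithms.

## 6 Summary

We determined how far the improvement guarantee of [1] can be accelerated near a nondegenerate maximum. For deterministic algorithms with boundedly many linear observations per iteration, a guarantee along arcs excludes linear convergence. For gradient algorithms whose mean stays at the maximizer, started with a small isotropic variance, the optimal error has order $T^{-(2k-1)}$ with memory $k$. With unlimited memory it is $e^{-\pi\sqrt T}$ up to powers of $T$.

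The upper bounds are local and count exact observations. We did not analyze sampling error or the arithmetic cost of testing a step. It remains open whether a gradient algorithm that moves its mean away from the maximizer can beat the rates in Theorem 4.3.
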